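# Nearest Neighbor Searching in Log-Concave Data: Spectral Upper and Lower Bounds for Overlapped Trees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In nearest neighbor searching, a set $S$ of $n$ points in $\mathbb R^d$ is stored so that the point $x^*\in S$ closest to a query $q$, in Euclidean distance, can be found quickly. Scanning $S$ takes $O(dn)$ time. The question is how much of this can be saved using linear space, that is, $O(dn)$ words.

Maneewongvatana and Mount [17] studied this question when data and queries come from one distribution and the search may fail with a prescribed probability $p_f$. They analyzed their *overlapped split tree* (os-tree) under two assumptions: at each node nearly all the variance lies in a few principal directions, and the density in those directions is bounded above and below. Their aim was predictable performance, and their proposed predictor was the spectrum of the covariance matrix. This raises two questions. Does the spectrum determine the cost of searching? And how slowly may it decay before brute force cannot be beaten?

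Later work assumes a low intrinsic dimension or a gap in distances. Dasgupta and Sinha [8] analyze trees with overlap for doubling measures. Abdullah et al. [1] and Kannan, Shin and Woodruff [12] treat points of a low-dimensional subspace perturbed by Gaussian noise. Hashing bounds [2] require the nearest neighbor to be closer than most points by a constant factor. Khanna, Padaki and Waingarten [13] learn a tree from training queries when a perfect tree exists. Lower bounds are known for data-independent lists on random instances [2], and for metric trees of bounded VC-dimension under concentration of measure [19].

We answer both questions for *log-concave* distributions, in every dimension. This class includes Gaussians, uniform distributions on convex bodies, and sums of independent vectors of these kinds. The coordinates may be dependent. Throughout, $S$ and $q$ are drawn independently from a log-concave distribution $\mu$ whose covariance matrix $\Sigma$ is known and has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Failure probabilities and expected costs refer to the choice of both $S$ and $q$. Define a level $\theta>0$ and the *search dimension* $k$ by

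$$\sum_i\ln\Big(1+\frac{\lambda_i^2}{\theta^2}\Big)=4\ln n,\qquad k=\sum_i\frac{\lambda_i^2}{\lambda_i^2+\theta^2}.\tag{1}$$

Thus $k<\min(d,4\ln n)$. Below, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

- **Upper bound (Theorem 1).** For every log-concave $\mu$ and fixed $p_f$, a linear-space structure finds the exact nearest neighbor with probability at least $1-p_f$, in expected time $O(e^{Ck}(d+\log n))$.
- **Lower bound (Theorem 2).** For *every* log-concave $\mu$, an overlapped tree with at most $ne^{ck}$ nodes and failure probability at most $1/2$ visits $\Omega(e^{ck}/(D\log n))$ nodes on average. Here $D$ is the VC-dimension of the family from which its regions are taken. The tree may be fitted to $S$ with unlimited training.
- **Threshold (Corollary 1).** Let $\lambda_i=i^{-\alpha}$. If $\alpha>1/2$, every log-concave $\mu$ with this spectrum can be searched, for fixed $p_f$, in linear space and time $O(dn^{1-\delta})$, with $\delta>0$ independent of $d$. If $\alpha\le1/2$ and $d/\log n\to\infty$, some such $\mu$ forces overlapped trees of polynomial size to visit $n^{1-o(1)}/D$ nodes.

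Our structure can be viewed as an overlapped tree. So, apart from factors polynomial in $D$ and $\log n$, the best such tree has cost $e^{\Theta(k)}$, whatever the shape of $\mu$. The lower bounds concern the model of Section 2, not arbitrary algorithms. Mixtures of log-concave distributions are not covered.

The data structure is a familiar one, a grid in principal coordinates (see, e.g., [16]), and (1) is a smooth form of reverse water-filling [7]. The contribution is the analysis. It rests on the slicing theorem of Klartag and Lehec [14] and on Letwin's variance bound for quadratic forms [15]. The main new tool is a lower bound for Laplace transforms of log-concave vectors (Lemma 4).

## 2 Overlapped Trees

An *overlapped tree* is a rooted binary tree whose leaves each hold a data point. A point may occur in several leaves. Every node $v$ has a region $R_v\subseteq\mathbb R^d$, called its *cover*. The root's cover is $\mathbb R^d$, and each cover is contained in that of the parent. A query visits exactly the nodes whose covers contain it, and it succeeds if it visits a leaf holding $x^*$. The *cost* of the tree is $\sum_v\mu(R_v)$.

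Covers must be restricted, since otherwise unions of Voronoi cells would make searching trivial. We require that they come from a family of Borel sets of VC-dimension $D\ge1$, fixed before $S$ is drawn. A *scheme* is any rule for building such a tree from $S$, $\mu$, training queries and random bits. The covers of the os-tree are intersections of $O(\log n)$ halfspaces, so there $D=O(d\log n\log\log n)$. The model does not include further pruning based on the best distance found so far.

Our upper bounds use the following structure. Work in principal coordinates. For a set $I$ of indices, write $x_I$ for the corresponding part of $x$ and $\|x\|_I$ for its length.

The structure $\mathrm{Grid}(I,w,r)$ divides $\mathbb R^I$ into cubes of side $w$ and sorts the data lexicographically by the cube containing $x_I$. A query lists, by depth-first search over the coordinates, the cubes within distance $r$ of $q_I$. It finds their points by binary search and returns the one closest to $q$ in $\mathbb R^d$.

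The space is linear. Put $j=|I|$. On a real RAM with the floor function, a query takes $O(dj)$ time for the projection, $O(j\log n)$ per cube, and $O(d)$ per point. After scaling by $1/w$, the listed cubes lie in a ball of radius $\rho=r/w+\sqrt j$. The indicator of such a ball about the origin is at most $e^{s(\rho^2-\|y\|^2)}$. So for every $s>0$ the number of cubes is at most

$$(\pi/s)^{j/2}\exp\big(s(r/w+\sqrt j)^2\big).\tag{2}$$

To obtain an overlapped tree, build a balanced tree on the sorted list. The cover of a nonroot node consists of the queries within distance $r$, in the coordinates $I$, of some cube lexicographically between its first and last cubes. Such a range is a union of $O(j)$ boxes, so $D$ is polynomial in $j$ [10]. A cube holding $m$ points lies in the range of at most $m+1$ nodes per level. Hence the cost is $O(\log n)$ times the expected number of cubes and points examined. We will always have $j=O(\log n)$.

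## 3 Theoretical Analysis

Translate and scale so that $\mu$ has mean zero and $\theta=1$. Put $L=\ln n$ and $W_I=\sum_{i\in I}\lambda_i$, and let $\Sigma_I$ be the covariance of $x_I$. Let $H=\{i:\lambda_i>1\}$ and $h=|H|$, and let $T$ be the set of remaining indices. From (1),

$$h+\sum_{i\in T}\lambda_i^2\le2k,\qquad n\le e^{k/2}\sqrt{\det\Sigma_H}.\tag{3}$$

We use the following known facts.

**(F1)** Log-concavity of measures is preserved by products, affine maps, weak limits, and multiplication by log-concave functions. Marginals of log-concave functions are log-concave [4, 5].

**(F2)** If a density is $e^{-t\|z\|^2/2}$ times a log-concave function, its covariance is at most $I/t$ [5].

**(F3)** A log-concave density on $\mathbb R^j$ with covariance $P$ is at most $C_0^j/\sqrt{\det P}$, for an absolute constant $C_0$ [14].

**(F4)** If $X$ is centered and log-concave with covariance $P$, and $M$ is symmetric, then $\operatorname{Var}(X^\top MX)\le8\|P^{1/2}MP^{1/2}\|_F^2$ [15, Theorem 1.2]. When $P=I$, it follows that $\sum_{j,l}(E\,X_iX_jX_l)^2\le8$ for each $i$ [15, proof of Theorem 1.1].

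### 3.1 Small Distances

The first lemma bounds the chance of being close in the large and the small coordinates at once. Its proof uses Gaussian tilts, by which Brazitikos and Milman [6] obtained lower tail bounds for the norm alone.

**Lemma 1.** *Let $a=e^{-8}/2$. Let $(Y,Z)$ have a centered log-concave density $f$, where $Y\in\mathbb R^j$, $j\ge0$, has covariance $P$ and $Z$ has covariance $Q\preceq aI$. Then for all $y$,*

$$g(y):=\int f(y,z)e^{-\|z\|^2/2}\,dz\le\frac{\exp\big(-\frac12\operatorname{tr}Q+C(j+\operatorname{tr}Q^2)\big)}{\sqrt{\det P}}.$$

*Proof.* First suppose that $f$ is even, and allow $Q\preceq2aI$. For $0\le t\le1$, consider the density proportional to $fe^{-t\|z\|^2/2}$. It is centered and log-concave. Let $P_t,Q_t$ be its two covariances, and let $u(t)=\|Q_t\|_F$.

The derivative in $t$ of an expectation is $-\frac12$ times the covariance with $\|Z\|^2$. By (F4) and Cauchy–Schwarz, $|\operatorname{tr}(M\dot Q_t)|\le4u(t)\|Q_t^{1/2}MQ_t^{1/2}\|_F$ for all symmetric $M$. Hence

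$$\|Q_t^{-1/2}\dot Q_tQ_t^{-1/2}\|_F\le4u(t),$$

and the same bound holds for $P_t$.

Let $b_i(t)$ be the ordered eigenvalues of $Q_t$, and let $\xi_i=\ln(b_i(t)/b_i(0))$. For almost all $t$, the numbers $\dot b_i/b_i$ are the diagonal entries of the displayed matrix in an eigenbasis of $Q_t$. So $\|\xi\|\le4\int_0^tu$.

By (F2), $b_i(t)\le1/t$. The convex function $s\mapsto b_i(0)e^s$ does not reach $1/t$ before $s=8$. Comparing it with its chord gives $b_i(t)\le b_i(0)+|\xi_i|/(8t)$. Therefore $u(t)\le u(0)+\frac12\max u$, and so $\max u\le2u(0)$.

The function $\ln E\,e^{-t\|Z\|^2/2}$ has derivative $-\frac12\operatorname{tr}Q$ at zero and second derivative at most $2u(t)^2$. Its value at $t=1$ is thus at most $-\frac12\operatorname{tr}Q+4\operatorname{tr}Q^2$. Also

$$|\ln\det P_1-\ln\det P|\le8\sqrt j\,u(0)\le4j+4\operatorname{tr}Q^2.$$

Applying (F3) to $Y$ at $t=1$ proves the even case.

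In general, let $\tilde g$ be the corresponding function for the difference of two independent copies of $(Y,Z)$. The kernel $e^{\langle z,z'\rangle}-1$ is positive semidefinite, so

$$\tilde g(0)=\iiint f(y,z)f(y,z')e^{-\|z-z'\|^2/2}\,dz\,dz'\,dy\ge\int g^2.$$

Since $g$ is log-concave, $g((y+y')/2)^2\ge g(y)g(y')$. Integrating over $y'$ gives $2^j\int g^2\ge g(y)\int g$. Jensen's inequality gives $\int g\ge e^{-\operatorname{tr}Q/2}$. Hence $g(y)\le2^je^{\operatorname{tr}Q/2}\tilde g(0)$. Now apply the even case with covariances $2P$ and $2Q$. ∎

Let $q,x$ be independent samples from $\mu$, and take $j=0$ and $Z=\sqrt s\,(q_I\pm x_I)$. Markov's inequality, optimized over $s\le a/(2\max_I\lambda_i)$, gives for either sign

$$\Pr\big[\|q\pm x\|_I^2\le2W_I-t\big]\le\exp\Big(-c\min\Big\{\frac{t^2}{\sum_I\lambda_i^2},\frac t{\max_I\lambda_i}\Big\}\Big).\tag{4}$$

### 3.2 Locating the Nearest Neighbor

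**Lemma 2.** *Let $0<p,\zeta\le1$ and $b=2|I|+2/p$. The ellipsoid $\mathcal E_I=\{y\in\mathbb R^I:\sum y_i^2/\lambda_i\le b\}$ contains $x_I$ with probability at least $1-p$. It can be divided into at most $\prod_{i\in I}(1.05+0.05\zeta\lambda_i)^{1/2}$ parts of squared diameter at most $Cb/\zeta$.*

*Proof.* The first claim follows from (F4) and Chebyshev's inequality. For the second, take a maximal $\rho$-separated subset of $\mathcal E_I$, where $\rho^2=1680b/\zeta$, and assign each point to the nearest member. The balls of radius $\rho/2$ about the members are disjoint. Applying $(s+t)^2\le21s^2+1.05t^2$ to support functions shows that they lie in the ellipsoid with squared semiaxes $21b\lambda_i+1.05\rho^2/4$. Now compare volumes. ∎

For $\lambda\ge1$ each factor in this product satisfies

$$(1.05+0.05\lambda)^{1/2}\le0.61^{1/4}(1+\lambda^2)^{1/4}.\tag{5}$$

Define $\phi_\pm(q,x)=\frac12\|q-x\|_H^2+\|q\pm x\|_T^2$. We write $C_p$ for constants that depend only on $p$.

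**Lemma 3.** *Fix $0<p<1$, and let $n$ be large in terms of $p$. For some $K=Ck+C_p$, all $q$ outside a set of measure $5p$ satisfy*

1. $\mu\{x:\phi_-(q,x)\le2W_T-K\}\le p/n$,
2. $\mu\{x:\|q-x\|^2\le2W_T+K\}\ge\max(1/p,\;pe^{k/9}/2)/n$.

*Proof.* Apply Lemma 1 to $Y=q_H-x_H$ and $Z=\sqrt{a/2}\,(q_T\pm x_T)$, and integrate against $e^{-a\|y\|^2/8}$. By (3),

$$E\exp\big(-\tfrac a4(\phi_\pm-2W_T)\big)\le e^{Ck}/n.$$

So $\Pr[\phi_\pm\le2W_T-K_1]\le p^2/n$ for some $K_1=Ck+C_p$. Outside a set of $q$ of measure $2p$, both signs therefore satisfy

$$\mu\{x:\phi_\pm(q,x)\le2W_T-K_1\}\le p/n.\tag{6}$$

This proves the first claim.

Let $G$ consist of the $x$ with $x_H\in\mathcal E_H$ and $\|x\|_T^2\le W_T+2k+2/p$. By Lemma 2, (F4) and (3), $\mu(G)\ge1-2p$. Put $\Lambda=\max(e^{k/9},2/p^2)$. We claim that $G$ splits into at most $n/\Lambda$ parts whose squared diameter in the coordinates $H$ is at most $\Delta=Ck+C_p$.

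If $\Lambda=e^{k/9}$, use Lemma 2 with $\zeta=1$. By (1) and (5) the number of parts is at most

$$n\,0.61^{h/4}\prod_{i\in T}(1+\lambda_i^2)^{-1/4}\le ne^{-k/9}.$$

Otherwise $k\le C_p$, and (3) forces $\lambda_1\to\infty$ with $n$. Take $\zeta=p^4$. The first factor is then at most $p^2\sqrt{\lambda_1}/2$, and the whole product is at most $p^2n/2$.

Outside a further set of measure $3p$, the point $q$ lies in a part of measure at least $p\Lambda/n$. By (6), the points $x$ of this part with $\phi_+(q,x)>2W_T-K_1$ have measure at least $p\Lambda/(2n)$. For these points the parallelogram law gives

$$\|q-x\|_T^2=2\|q\|_T^2+2\|x\|_T^2-\|q+x\|_T^2\le2W_T+8k+8/p+K_1+\Delta/2.$$

Adding $\|q-x\|_H^2\le\Delta$ proves the second claim. ∎

**Theorem 1.** *For every log-concave $\mu$ and every $p_f>0$, a linear-space structure built from $S$ and $\Sigma$ returns the exact nearest neighbor with probability at least $1-p_f$, in expected time $O(e^{Ck}(d+\log n))$. As an overlapped tree it has $O(n)$ nodes, $D=\log^{O(1)}n$, and expected cost $O(e^{Ck}\log n)$. The constant $C$ is absolute, and the implied constants depend only on $p_f$.*

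*Proof.* Take $p=p_f/7$, and use brute force if $n$ is too small for Lemma 3. For $q$ as in that lemma, $S$ misses the first set and meets the second, except with probability $p+e^{-1/p}\le2p$. In that event

$$\tfrac12\|q-x^*\|_H^2=\|q-x^*\|^2-\phi_-(q,x^*)\le2K.$$

So $\mathrm{Grid}(H,1,2\sqrt K)$ succeeds. By (2) and (3) it lists $O(e^{Ck})$ cubes. By (F3) and (3) each cube holds at most $e^{Ck}$ points in expectation. ∎

### 3.3 Overlap of Nearest Neighbor Balls

A cover can single out many data points only if many queries have nearly the same candidates for a nearest neighbor. We show that this is rare for every log-concave distribution. The first step is a general inequality. Its proof perturbs measures by affine functions, as in Eldan's stochastic localization [9], but examines only a single extremal pair.

**Lemma 4.** *Let $U,V$ be compactly supported log-concave vectors in $\mathbb R^d$ with covariances $A,B$, and let $EV=0$. Some point $z$ in the support of $U$ satisfies*

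$$\ln E\,e^{\langle z,V\rangle}\ge\tfrac1{40}\ln\det(I+AB).$$

*Proof.* Let $\nu$ be the law of $V$. Consider pairs $(\pi,\pi')$ of log-concave probability measures, possibly of lower dimension, carried by the supports of $U$ and $V$ respectively. With $m,m'$ their means and KL denoting relative entropy, put

$$\Phi=\langle m,m'\rangle-\mathrm{KL}(\pi'\|\nu)+\tfrac1{40}\ln\det\big(I+\operatorname{Cov}(\pi)\operatorname{Cov}(\pi')\big).$$

The set of pairs is weakly compact and $\Phi$ is upper semicontinuous, so there is a maximizing pair. Its value is at least $\frac1{40}\ln\det(I+AB)$, the value at the laws of $U$ and $V$. We show that the determinant term vanishes at the maximum. This suffices, since Jensen's inequality gives $\langle m,m'\rangle-\mathrm{KL}(\pi'\|\nu)\le\ln E\,e^{\langle m,V\rangle}$.

Suppose instead that $\operatorname{Cov}(\pi)^{1/2}\operatorname{Cov}(\pi')^{1/2}$ has positive singular values $\sigma_1,\dots,\sigma_r$, with $r\ge1$. Let $x\sim\pi$ and $y\sim\pi'$. The singular value decomposition gives affine images $X,Y\in\mathbb R^r$ of $x,y$, each centered with identity covariance, such that

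$$\langle x-m,y-m'\rangle=\sum_i\sigma_iX_iY_i.$$

Put $\rho_i=\min(1,\sigma_i)$, $w_i=\sigma_i^2/(1+\sigma_i^2)$ and $u_i=\sigma_i/(1+\sigma_i^2)$. Let $M_l$ and $M'_l$ be the matrices with entries $M_{ijl}=EX_iX_jX_l$ and $M'_{ijl}=EY_iY_jY_l$.

Fix $l$, and multiply $\pi$ by $1+tX_l$ and $\pi'$ by $1+t\rho_lY_l$. For small $|t|$ this gives another admissible pair. The coefficient of $t^2$ in the first two terms of $\Phi$ is $\sigma_l\rho_l-\rho_l^2/2\ge w_l/2$. The covariances of $X,Y$ become $I+\Delta$ and $I+\Delta'$, where

$$\Delta=tM_l-t^2e_le_l^\top,\qquad\Delta'=t\rho_lM'_l-t^2\rho_l^2e_le_l^\top.$$

With $\Xi=\operatorname{diag}(\sigma_i)$, the log-determinant becomes $\ln\det(I+\Xi(I+\Delta)\Xi(I+\Delta'))$. To second order its change is

$$\sum_iw_i(\Delta_{ii}+\Delta'_{ii})-\frac12\sum_{i,j}w_iw_j\big(\Delta_{ij}^2+\Delta_{ij}'^{\,2}\big)+\sum_{i,j}u_iu_j\Delta_{ij}\Delta'_{ij}.$$

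Sum the coefficients of $t^2$ over $l$. We have $w_iw_j\le w_i$ and $2u_iu_j|M_{ijl}M'_{ijl}|\le w_iM_{ijl}^2+w_jM_{ijl}'^{\,2}$. By (F4), the three sums therefore contribute at least $-2\sum w_i$, $-8\sum w_i$ and $-8\sum w_i$.

The coefficients of $t^2$ in $\Phi$ thus add up to at least $(\frac12-\frac{18}{40})\sum w_i>0$. But at a maximum none of them is positive. ∎

Let $B_q$ be the ball about $q$ of measure $3/n$, let $r_q$ be its radius, and put $f_q(x)=\|x-q\|^2-r_q^2$. Call $q$ *regular* if

$$\mu\{f_q\le-t\}\le(3/n)e^{-\beta t}\quad\text{for all }t\ge0.$$

For a small absolute constant $\beta$ and all large $k$, the regular points have measure at least $0.99$. To see this, take $q$ as in Lemma 3 with $p=1/500$. The first claim gives $r_q^2\ge2W_T-K$. The second then gives $\mu\{f_q\le2K\}\ge e^{k/10}\mu\{f_q\le0\}$. The function $\ln\mu\{f_q\le t\}$ is concave by (F1), so its slope for $t\le0$ is at least $k/(20K)\ge\beta$.

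Let $\epsilon>0$ and $\tau=e^{-\epsilon k}/n$. Say that $q$ and $q'$ *overlap* if both are regular and $\mu(B_q\cap B_{q'})\ge\tau$.

**Lemma 5.** *If $\epsilon$ is a small enough absolute constant and $k$ is large enough, two independent samples from $\mu$ overlap with probability at most $\tau$.*

*Proof.* For a point $z$, let $\nu_z$ be $\mu$ conditioned on the ball about $z$ of measure $\tau$. Let $V_z$ be the difference of two independent samples from $\nu_z$. Define the compact convex set

$$K_z=\{v:\ln E\,e^{\beta\langle v,V_z\rangle/2}\le3\epsilon k\}.$$

Given $q,q'$, put $z=(q+q')/2$ and $v=q-q'$.

*Overlap implies $v\in K_z$.* The set $\{f_q+f_{q'}\le0\}$ is a ball about $z$ containing $B_q\cap B_{q'}$, so it contains the support of $\nu_z$. The function $\ell=(f_{q'}-f_q)/2$ is affine with gradient $v$, and on this ball $\min(f_q,f_{q'})\le-|\ell|$. By regularity,

$$\nu_z\{|\ell|\ge t\}\le6e^{\epsilon k-\beta t}.$$

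So $\int e^{\beta|\ell|/2}d\nu_z\le7e^{\epsilon k}$, and $E\,e^{\beta\langle v,V_z\rangle/2}\le49e^{2\epsilon k}\le e^{3\epsilon k}$.

It remains to derive a contradiction from $\Pr[v\in K_z]>\tau$.

*Choosing a midpoint.* Given $z$, the vector $v$ has an even log-concave density. So the conditional density of $(v_1,\dots,v_j)$ takes its maximum $g_j(z)$ at the origin. The average of $g_j(z)$ over $z$ is therefore the unconditional density at the origin. By (F3) this is at most $C_0^j(\lambda_1\cdots\lambda_j)^{-1/2}$. Writing $P(z)=\Pr[v\in K_z\mid z]$, we get

$$E\sum_{j=1}^d(2C_0)^{-j}(\lambda_1\cdots\lambda_j)^{1/2}g_j(z)\le1<E\,P(z)/\tau.$$

Fix a $z$ for which the sum is less than $P(z)/\tau$. Let $U$ be $v$ conditioned on this $z$ and on $v\in K_z$. It is log-concave. Let $A$ and $B$ be the covariances of $U$ and $V_z$.

*Bounding determinants.* A density on $\mathbb R^j$ bounded by $g$ has covariance determinant at least $(2\pi e)^{-j}g^{-2}$, because Gaussians maximize entropy. The first $j$ coordinates of $U$ have density at most $g_j(z)/P(z)$. Hence the leading $j\times j$ minor of $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$ is at least $C^{-j}\tau^2\lambda_1^2\cdots\lambda_j^2$.

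Under $\nu_z$, every $j$-dimensional orthogonal projection of $\Sigma^{-1/2}x$ has density at most $C_0^j/\tau$. Hence the $j$ smallest eigenvalues of $\tilde B=\Sigma^{-1/2}B\Sigma^{-1/2}$ have product at least $C^{-j}\tau^2$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $AB$, which is similar to $\tilde A\tilde B$. Positive definite matrices satisfy $\lambda_{\max}(XY)\ge\lambda_{\max}(X)\lambda_{\min}(Y)$. Applying this to $j$th exterior powers gives, for an absolute $C_1\ge1$,

$$s_1\cdots s_j\ge C_1^{-j}\tau^4\lambda_1^2\cdots\lambda_j^2\qquad(1\le j\le d).$$

Thus the sequence $\ln(eC_1s_i)$, with $4\ln(1/\tau)$ added to its first term, weakly majorizes the sequence $\ln(e\lambda_i^2)$. The function $\ln(1+e^t)$ is convex, increasing and 1-Lipschitz. By the standard inequality for weak majorization [3, Chapter II],

$$\sum_i\ln(1+eC_1s_i)\ge\sum_i\ln(1+e\lambda_i^2)-4\ln(1/\tau)\ge k-4\epsilon k\ge k/2.$$

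The second step uses (1) and $\ln(1+e\lambda^2)\ge\ln(1+\lambda^2)+\lambda^2/(1+\lambda^2)$.

Finally, apply Lemma 4 to $U$ and $\beta V_z/2$. Since $U$ is supported in $K_z$, concavity of the logarithm gives

$$3\epsilon k\ge\frac1{40}\sum_i\ln(1+\beta^2s_i/4)\ge\frac{\beta^2}{160eC_1}\cdot\frac k2.$$

This is false for small $\epsilon$. ∎

### 3.4 Number of Nodes Visited

For a set $\Gamma$ of pairs, write $\Gamma_x=\{q:(q,x)\in\Gamma\}$. The next lemma passes from fixed regions to covers chosen after seeing the data. VC-dimension serves a similar purpose in [19].

**Lemma 6.** *Let $0<\xi<1$ and $N\ge2$. Suppose that $\Pr[(q,x^*)\notin\Gamma]\le1/10$, and that every set $R$ with $\mu(R)\ge1/(20N)$ satisfies*

$$\mu\{x:\mu(\Gamma_x\cap R)\ge\xi\mu(R)\}\le1/(10n).\tag{7}$$

*Then every scheme with at most $N$ nodes and failure probability at most $1/2$ has expected cost $\Omega\big(1/(\xi D\ln(N/\xi))\big)$.*

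*Proof.* Call a node $v$ *large* if $\mu(R_v)\ge1/(10N)$. Call $x$ *dense at* $v$ if $\mu(\Gamma_x\cap R_v)\ge2\xi\mu(R_v)$.

By [11], there is a fixed family of $\exp(O(D\ln(N/\xi)))$ sets that approximates each possible cover up to a symmetric difference of measure $\xi/(20N)$. If $R$ approximates the cover of a large node, then (7) applies to $R$, and every point dense at that node belongs to the set in (7). That set holds $m$ or more data points with probability at most $10^{-m}$. So for some $m=O(D\ln(N/\xi))$, each of the following has probability at most $1/10$:

- More than $m$ data points are dense at some large node.
- Some data point is dense at the root.
- The query visits a node that is not large.
- The pair $(q,x^*)$ is not in $\Gamma$.

With probability at least $1/10$, the search succeeds and none of these occurs. Follow the path to a visited leaf holding $x^*$. It contains a node $v$ at which $x^*$ is not dense, and which is either that leaf or has a large child at which $x^*$ is dense.

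For each $v$, at most $2m$ data points can arise in this way. Each accounts for queries of measure less than $2\xi\mu(R_v)$. Hence $4m\xi$ times the expected cost is at least $1/10$. ∎

**Theorem 2.** *There is an absolute $c>0$ such that, for every log-concave $\mu$, every scheme with at most $ne^{ck}$ nodes and failure probability at most $1/2$ has expected cost $\Omega(e^{ck}/(D\log n))$.*

*Proof.* The root is always visited, so we may assume that $k$ is large. Call $q$ *good* if it is regular and the points overlapping it have measure at most $100\tau$. By Lemma 5 and Markov's inequality, the good points have measure at least $0.98$.

Let $\Gamma$ consist of the pairs with $q$ good and $x\in B_q$. Then $\Pr[(q,x^*)\notin\Gamma]\le0.02+e^{-3}<1/10$. Put $\xi=e^{-\epsilon k/4}$ and $N=n/\xi$, so that $\tau=\xi^4/n$.

Suppose that (7) fails for $R$. Take a subset $A$ of the set in (7) with $\mu(A)=1/(10n)$. Draw $q,q'$ independently from $\mu$ conditioned on $R$. The fraction of points $x\in A$ with $q,q'\in\Gamma_x$ has expectation at least $\xi^2$. So it is at least $\xi^2/2$ with probability at least $\xi^2/2$.

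In that event $q$ and $q'$ are good and $\mu(B_q\cap B_{q'})\ge\xi^2/(20n)\ge\tau$. Hence some good $q$ overlaps a set of measure at least

$$\xi^2\mu(R)/2\ge\xi^3/(40n)>100\tau,$$

a contradiction. Lemma 6 now applies, and $\ln(N/\xi)=O(\log n)$. ∎

## 4 Comparison with Brute-Force Search

Theorem 1 beats brute force only when $k/\ln n$ is small. To treat the remaining range, define

$$\kappa(n)=\frac k{4\ln n}\in(0,1).$$

For a given spectrum, (1) defines this for all real $n>1$. We show that a polynomial saving is always possible when $\kappa$ stays away from 1 over a polynomial range of sample sizes. When $\kappa\to1$, overlapped trees cannot guarantee one.

### 4.1 Spectra That Allow a Saving

**Theorem 3.** *For every $\epsilon>0$ there are $A,\delta>0$ with the following property. Suppose that $\mu$ is log-concave and $\kappa(n')\le1-\epsilon$ for all $n'\in[n,n^A]$. Then for every fixed $p_f$, a linear-space structure returns the exact nearest neighbor with probability at least $1-p_f$, in expected time $O(dn^{1-\delta})$.*

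*Proof.* Keep the normalization $\theta=1$, put $p=p_f/7$, and assume that $n$ is large. Define $\eta_0$ by $8\eta_0^{2\epsilon}=1$, and put $g=\eta_0/100$. We will choose a small $\eta\le\eta_0$ and a large $M$, both depending only on $\epsilon$. Set $A=\eta^{-2}$.

Let $L(t)=\frac14\sum\ln(1+\lambda_i^2/t^2)$. For $\eta\le t\le1$ we have $L\le L(t)\le AL$ and $-tL'(t)=2\kappa(e^{L(t)})L(t)$. The hypothesis gives $L(t)\le t^{2\epsilon-2}L$, and so

$$\sum_{\lambda_i\le t}\lambda_i^2\le8t^2L(t)\le8t^{2\epsilon}L.\tag{8}$$

Split the indices into $U=\{i:\lambda_i>M\}$, $B=\{i:\eta<\lambda_i\le M\}$ and $V=\{i:\lambda_i\le\eta\}$. Then $|U|\le2L/\ln M$ and $|B|\le8L/\eta^2$. By (4) and (8), we can choose $\eta$ so that, with probability $1-o(1)$,

$$\|q\pm x\|_V^2\ge2W_V-gL\quad\text{for all }x\in S\text{ and both signs}.\tag{9}$$

*Case 1: $\sum_U\ln(1+\lambda_i^2)\ge L$.* Since $U\subseteq H$, the proof of Theorem 1 shows that $\mathrm{Grid}(U,1,C\sqrt L)$ succeeds with probability $1-p_f$. In (2), take $s$ small and then $M$ large, so that at most $n^{0.02}$ cubes are listed. We have $\sqrt{\det\Sigma_U}\ge2^{-|U|/4}n^{1/4}$. So by (F3), for large $M$, each cube holds at most $n^{0.76}$ points in expectation.

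*Case 2: $\sum_U\ln(1+\lambda_i^2)<L$.* We show that the nearest neighbor is unusually close to $q$ in the coordinates $B$.

By (1), (8) and $\ln(1+\lambda^2)\le\lambda$, the eigenvalues in $(\eta_0,M]$ sum to at least $2L$. Take all their indices, or any $\lceil L/10\rceil$ of them if there are more. This gives $J\subseteq B$ with $|J|\le L/10+1$ and $W_J\ge10gL$.

Let $G$ consist of the $x$ with $x_U\in\mathcal E_U$ and $\|x\|_I^2\le W_I+L^{2/3}$ for each of $I=J$, $B\setminus J$ and $V$. By (F4), $\mu(G)\ge1-p-o(1)$.

By Lemma 2 and (5), $\mathcal E_U$ splits into at most $n^{1/4}$ parts, whose squared diameter is at most $gL$ when $M$ is large. The ball of squared radius $2W_J$ in $\mathbb R^J$ is covered by $5^{|J|}$ balls of half the radius. Together these divide $G$ into $O(n^{0.42})$ parts. In the coordinates $B$, each part lies in a ball of squared radius $W_B-5gL+L^{2/3}$.

Call two points of $G$ *partners* if their squared distance in the coordinates $U\cup B$ is at most $2W_B-8gL$. The average squared distance among $j$ points in a ball of radius $\rho$ is at most $2\rho^2j/(j-1)$. Since $W_B=O(L)$, any $\lceil L\rceil$ points of one part include two partners. So at most $\sqrt n$ points of $S\cup\{q\}$ lie in $G$ without a partner. By symmetry, $q$ has a partner $x\in S$ with probability at least $1-p-o(1)$.

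The parallelogram law and (9) give $\|q-x\|_V^2\le2W_V+gL+4L^{2/3}$. Now use $\|q-x^*\|\le\|q-x\|$ and apply (9) to $x^*$. This yields

$$\|q-x^*\|_B^2\le2W_B-5gL.$$

A grid in all of $B$ would have too many cubes, so we divide $B$ as in multi-index hashing [18]. Split it into a constant number $m$ of blocks, each of size at most $\ell=9L/(\eta^2m)$. Some block $I$ satisfies

$$\|q-x^*\|_I^2\le r_I^2:=2W_I-5gL/m.$$

Build and search $\mathrm{Grid}(I,w,r_I)$ for every block with $r_I^2\ge0$.

Since $r_I^2\le2M\ell$, a small $w$ that does not depend on $m$ ensures $(r_I+w\sqrt\ell)^2\le2W_I-4gL/m$. By (2), each grid lists $e^{O(\ell)}$ cubes, with a constant independent of $m$. Choose $m$ to make this at most $\sqrt n$. By (4) with $t=4gL/m$, each grid examines $n^{1-\Omega(1)}$ points in expectation. ∎

### 4.2 Spectra That Do Not

Points of unusually small norm are favored as nearest neighbors, and a search could exploit this. The hard distribution suppresses such points while remaining log-concave.

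**Theorem 4.** *Let $n\to\infty$ along any sequence of spectra with $\kappa(n)\to1$. There are log-concave distributions with exactly these spectra on which every scheme with $n^{O(1)}$ nodes and failure probability at most $1/2$ has expected cost at least $n^{1-o(1)}/D$.*

*Proof.* Again let $\theta=1$. Put $\chi(\lambda)=\ln(1+\lambda^2)-\lambda^2/(1+\lambda^2)$. The hypothesis says that $\sum\chi(\lambda_i)=o(L)$. For fixed $\eta$, the ratio $\chi(\lambda)/(1+\ln(1+\lambda^2))$ is bounded away from zero on $\lambda>\eta$. So we can let $\eta\to0$ slowly, with $\eta\ge L^{-1/2}$, so that $I=\{i:\lambda_i>\eta\}$ and its complement $J$ satisfy

$$\sum_{i\in I}\big(1+\ln(1+\lambda_i^2)\big)=o(L),\qquad F:=\sum_{i\in J}\lambda_i^2=(4+o(1))L.$$

*The distribution.* Put $\gamma=N(0,\Sigma_J)$ and $\omega=\eta^{-1/2}$. Let $y$ have density proportional to $\exp\big(-\omega\big|\|y\|^2-W_J\big|\big)$ with respect to $\gamma$. This is log-concave, because $-|s|=s-2\max(s,0)$ and $2\omega\le1/\eta$. By Jensen's inequality the normalizing integral is at least $e^{-\omega\sqrt{2F}}$. So the law of $y$ is at most $n^{o(1)}\gamma$.

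The coordinates of $y$ are uncorrelated by symmetry. Given the others, the density of $y_i$ has a ratio monotone in $|y_i|$ to each centered Gaussian of inverse variance $1/\lambda_i\pm2\omega$. Its variance therefore lies between theirs. Hence $x_i=c_iy_i$ has variance exactly $\lambda_i$ for some $c_i=1+O(\sqrt\eta)$. Take $x_I\sim N(0,\Sigma_I)$ independently, and let $\mu$ be the law of $x$. Write $u$ for the vector $y$ belonging to the query.

*The nearest neighbor.* We have $\big|\|y\|^2-W_J\big|\le2L/\omega$ except with probability $n^{-2+o(1)}$. Apply Bernstein's inequality under $\gamma$ to $u^\top\Sigma_Ju$ and to $\sum(c_i^2-1)(u_i-y_i)^2$. Each is within $o(L)$ of its Gaussian mean, except with probability $n^{-2+o(1)}$. So with probability $1-o(1)$ we have $u^\top\Sigma_Ju=F+o(L)$ and, for a constant $m_0$ and all $x\in S$,

$$\|q-x\|^2=m_0+\|q-x\|_I^2-2\langle u,y\rangle+o(L).\tag{10}$$

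Fix a small $\delta>0$, and put $b=\sqrt{2L/F}$. Shift $\gamma$ by $(1-\delta)b\,\Sigma_Ju$, a vector of squared length $O(\eta L)$. Under the shifted measure, with probability $1-o(1)$,

$$\langle u,y\rangle=(1-\delta)bF+o(L)\qquad\text{and}\qquad\omega\big|\|y\|^2-W_J\big|=o(L).$$

On this event the shifted measure has density $n^{(1-\delta)^2+o(1)}$ with respect to $\gamma$. So the event has probability at least $n^{-(1-\delta)^2-o(1)}$ under $\mu$.

Apply Lemma 2 to $I$, with $\zeta=1$ and $p\to0$ slowly. With probability $1-o(1)$, the point $q_I$ lies in a part of measure $n^{-o(1)}$ and squared diameter $o(L)$. By independence, some data point lies in this part and in the event above, with probability $1-o(1)$. By (10), with probability $1-o(1)$ the pair $(q,x^*)$ belongs to

$$\Gamma=\{\langle u,y\rangle\ge(1-2\delta)bF\}.$$

*Condition (7).* Fix $A\ge1$, and let $\mu(R)\ge n^{-A}$. Put $m=\lceil2/\delta\rceil$ and $s=A/\delta$. Since $b^2F=2L$,

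$$\mu(\Gamma_x\cap R)\le n^{-2+4\delta}\int_Re^{b\langle u,y\rangle}\,d\mu(q).$$

Raise this to the power $m$ and integrate over $x$. With $z=u_1+\dots+u_m$ the sum for $m$ independent queries,

$$E_x\,\mu(\Gamma_x\cap R)^m\le n^{m(-2+4\delta)+o(1)}\int_{R^m}e^{b^2z^\top\Sigma_Jz/2}\,d\mu^m.$$

Comparison with $\gamma$ gives

$$E\,e^{sb^2z^\top\Sigma_Jz/2}\le n^{o(1)}\prod_{i\in J}(1-smb^2\lambda_i^2)^{-1/2}=n^{sm+o(1)}.$$

By Hölder's inequality, the integral over $R^m$ is at most $\mu(R)^{m-m/s}n^{m+o(1)}$. Hence

$$E_x\big(\mu(\Gamma_x\cap R)/\mu(R)\big)^m\le n^{m(-1+5\delta)+o(1)}.$$

Markov's inequality gives (7) with $\xi=n^{-1+6\delta}$. Since $A$ and $\delta$ are arbitrary, Lemma 6 completes the proof. ∎

### 4.3 Power-Law Eigenvalues

**Corollary 1.** *Fix $\alpha>0$ and $0<p_f\le1/2$, and let $\lambda_i=i^{-\alpha}$ for $1\le i\le d$.*

*(a) Suppose that $\alpha>1/2$. For some $\delta=\delta(\alpha)>0$ and all $d$, every log-concave distribution with this spectrum can be searched with failure probability $p_f$, linear space and expected time $O(dn^{1-\delta})$. If also $d/\ln n\to\infty$, then $k=(2/\alpha+o(1))\ln n$, so the factors $e^{Ck}$ and $e^{ck}$ in Theorems 1 and 2 are both $n^{\Theta(1/\alpha)}$.*

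*(b) Suppose that $\alpha\le1/2$ and $d/\ln n\to\infty$. For some log-concave distribution with this spectrum, every scheme of polynomial size and failure probability $p_f$ has expected cost at least $n^{1-o(1)}/D$.*

*Proof.* Put $s=\theta^{-1/\alpha}$, so that $\lambda_i/\theta=(i/s)^{-\alpha}$. By (1), $\min(s,d)=O(L)$.

(a) Here $s\to\infty$ with $n$, uniformly in $d$. If the two sums in (1) are extended to all $i\ge1$, they are asymptotic to

$$s\int_0^\infty\ln(1+t^{-2\alpha})\,dt\qquad\text{and}\qquad s\int_0^\infty\frac{dt}{1+t^{2\alpha}}.$$

Integration by parts shows that the first is $2\alpha$ times the second. The ratio of $u/(1+u)$ to $\ln(1+u)$ decreases in $u$, so cutting the sums off at $d$ can only lower the ratio of the second to the first. Thus $\kappa\le1/(2\alpha)+o(1)$, and Theorem 3 applies. If $d/L\to\infty$, then $s=o(d)$ and the cutoff is negligible.

(b) Now $4L\ge\sum_{s\le i\le d}s/(2i)$, which together with $s=O(L)$ forces $s=o(L)$. For fixed $M$, the indices $i\le Ms$ contribute $O(s)=o(L)$ to the first sum in (1). For the others, use $\chi(\lambda)\le\lambda^2\ln(1+\lambda^2)$. This gives $1-\kappa\le M^{-2\alpha}+o(1)$. So $\kappa\to1$, and Theorem 4 applies. ∎

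Consider finally the range $1/2<\alpha<1$ with $d/\ln n\to\infty$. The pseudo-dimension of [17] is then $(1-o(1))d$. Moreover, in the normalization of Section 3, $W_H+K=o(\operatorname{tr}\Sigma)$. So by Lemma 3 and (F4), a random data point is with high probability a $(1+o(1))$-approximate nearest neighbor. These data have neither a low pseudo-dimension nor a gap in distances, and yet the exact nearest neighbor can be found polynomially faster than by brute force.

## References

1. A. Abdullah, A. Andoni, R. Kannan, and R. Krauthgamer. Spectral approaches to nearest neighbor search. In *Proc. 55th IEEE Sympos. Found. Comput. Sci.*, 2014.
2. A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*, 2017.
3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.
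5. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.
6. S. Brazitikos and E. Milman. Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816, 2026.
7. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.
8. S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. In *Proc. 26th Conf. Learning Theory*, 2013.
9. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.
10. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.
11. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.
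12. R. Kannan, K. Shin, and D. Woodruff. SVD provably denoises nearest neighbor data. arXiv:2604.03831, 2026.
13. S. Khanna, A. Padaki, and E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.
14. B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 35, 2025.
15. B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
16. M. J. Liu, W. H. Zheng, V. Purohit, S. Xie, C.-E. Li, J. Li, and N. Flynn. Scaling laws for grid-based approximate nearest neighbor search in high dimensions. arXiv:2607.01283, 2026.
17. S. Maneewongvatana and D. M. Mount. The analysis of a probabilistic approach to nearest neighbor searching. In *Proc. WADS*, pages 276–286, 2001.
18. M. Norouzi, A. Punjani, and D. J. Fleet. Fast search in Hamming space with multi-index hashing. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 2012.
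19. V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. arXiv:0812.0146, 2008.
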